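\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfree}{\mathrm{sf}}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Reachable Outflows and the Value of Shocks for\\ Nonlinear Transport Lines under Demand Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a line of arcs governed by nonlinear scalar conservation laws whose inflow must be chosen without knowledge of the future. For strictly convex fluxes of Burgers type, a steady initial state and no uniform bound on the inflow, we determine all random outflows that can be approximated after the initial travel time. They are those for which the departure times of the characteristics are nonnegative, ordered and honest. Shock-free controls correspond to stopping times. For a Jacobi demand and a tracking window that is not too short, we deduce that shocks strictly lower the minimal mean-square error. For short lines, with convex or concave fluxes and inflow bounds enclosing the demand range, we expand this error to second order. The expansion contains a universal constant $\gamma\ge 5/4$, which drops to $1/4$ if shocks are excluded.
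\end{abstract}

\section{Introduction}
Material that enters a canal or a production line reaches the consumer with a delay. If the demand is random, the operator has to commit to the supply before the demand is known. Two questions follow: which supplies can be produced from the information at hand, and how small can the tracking error be made?

For linear transport, the delay does not depend on the control, and the optimal inflow is a conditional expectation of the demand, traced back along a characteristic. This was shown for one arc in \cite{GKL}. G\"ottlich and Schillinger \cite{GS1} treat tree networks with Jacobi demands. Their simulations suggest a base error that persists however often the information is updated, and they propose nonlinear dynamics and the Lax--Hopf formula as the next step. Nonlinear damping is covered in \cite{GS2} and random velocities in \cite{GS3}; a numerical approach to hyperbolic systems is given in \cite{GKoL}. Nonlinear fluxes are left open in \cite{GS2}, because crossing characteristics destroy the backward calculation.

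Without uncertainty, convex conservation laws are well understood. The attainable profiles are described by Oleinik's one-sided condition, and a control is found by solving the equation backwards \cite{AGG,AM,CP,EZ}. This control produces no shocks, so shocks are of no use for tracking a deterministic outflow. For a random target, however, the backward solution generally depends on the future.

In this work, we solve the non-anticipative reachability problem for lines with convex fluxes of Burgers type that start from a steady state and have unlimited inflow capacity. Let $\tau(q)$ be the travel time of the flux value $q$. An outflow $y(t)$ is carried by a characteristic that left the source at time $\ell(t)=t-\tau(y(t))$. The linear theory suggests that $\ell(t)$ has to be a stopping time. This is false, since the operator can revoke a decision by sending a faster wave that absorbs the earlier one in a shock. The correct condition is that $\ell(t)$ is an \emph{honest time}, a notion from the theory of enlargement of filtrations \cite{Barlow,Jeulin} whose typical example is a last passage time. Together with Oleinik's condition and $\ell\ge0$, it is necessary and sufficient, and a control is given by an explicit formula (Theorem \ref{thm:reach}). The filtration is arbitrary, so every schedule of demand updates is covered.

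We then apply this to a continuously observed Jacobi demand. In the same setting, and for a tracking window longer than the spread of the travel times, shock-free controls miss the optimal value by a positive margin (Theorem \ref{thm:gap}). For lines of small length, we determine the base error up to second order (Theorem \ref{thm:exp}). This last result also allows concave fluxes and inflow bounds that enclose the demand range. All results concern lines without branching or damping.

Section \ref{sec:model} introduces the model. Section \ref{sec:reach} characterizes the reachable outflows. Section \ref{sec:gap} compares control strategies with and without shocks, and Section \ref{sec:short} treats short lines. Three technical proofs are collected in the Appendix.

\section{Model description}\label{sec:model}
We consider $n$ arcs of length $1$ in series. Initially, the line carries a constant flux $q_0>0$. The densities $z^{(i)}$ are the entropy solutions of
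\begin{subequations}\label{eq:model}
\begin{align}
&z^{(i)}_t+f_i(z^{(i)})_x=0,\qquad f_i(z^{(i)}(x,0))=q_0,\\
&f_1(z^{(1)}(0,t))=u(t),\qquad f_{i+1}(z^{(i+1)}(0,t))=f_i(z^{(i)}(1,t)),
\end{align}
\end{subequations}
and the outflow is $y^u(t)=f_n(z^{(n)}(1,t))$. Unless stated otherwise, the fluxes are of Burgers type:
\begin{equation}\tag{F}\label{F}
f_i\in C^1([0,\infty))\cap C^3((0,\infty)),\quad f_i(0)=f_i'(0)=0,\quad f_i''>0\text{ on }(0,\infty),\quad f_i'(\infty)=\infty .
\end{equation}
This includes all power laws $cz^p$ with $p>1$, as used for open channels.

The information is a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions. A control $u$ is \emph{admissible} if it is progressively measurable and takes values in a compact subset of $(0,\infty)$, which may depend on $u$. We put $u=q_0$ for negative times. For a demand $D$ and a window $I=[T_0,T)$, the control problem is
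\begin{equation}\label{eq:cost}
V=\inf_{u\text{ admissible}}J(y^u),\qquad J(y)=\E\int_I(D_t-y(t))^2\,dt .
\end{equation}

\subsection{The Lax--Hopf formula}
Define
\[
g=\sum_{i=1}^n f_i^{-1},\qquad \tau=g',\qquad Q=\tau^{-1},\qquad K(r)=\sup_{q\ge0}\,(g(q)-qr).
\]
The travel time $\tau$ is a $C^2$ bijection of $(0,\infty)$ with $\tau'<0$. We have $K'=-Q$ on $(0,\infty)$, $K(0+)=\infty$, and $K=\infty$ on $(-\infty,0]$. Throughout, $T_0\ge\tau(q_0)$.

The flux $w=f_i(z^{(i)})$ solves $w_x+f_i^{-1}(w)_t=0$, with the same Kruzhkov inequalities. As in \cite{BH}, we read this as an evolution in $x$ and use the Lax--Hopf formula \cite[Section 11.4]{Daf}. It maps a primitive $U$ of the inflow of arc $i$ to the primitive $\sup_s\{U(s)-K_i(t-s)\}$ of its outflow, where $K_i$ is built from $f_i^{-1}$ as $K$ is from $g$. The infimal convolution of the $K_i$ is $K$. Hence, with $U(s)=\int_0^su$, we have $y^u=N_U'$ on $I$, where
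\begin{equation}\label{eq:LH}
N_U(t)=\max_{0\le s<t}\{U(s)-K(t-s)\}.
\end{equation}
Negative $s$ can be omitted, since $q_0s-K(t-s)$ is nondecreasing in $s\le0$ when $t\ge\tau(q_0)$.

A \emph{generalized control} is an adapted, nondecreasing, right-continuous process $U:[0,T)\to[0,\infty)$. Its jumps are batches released at a single instant. We define its outflow as $N_U'$. Let $\ell_U(t)$ be the last maximizer in \eqref{eq:LH}. For $t<t'$, the function $K(t-s)-K(t'-s)$ is strictly increasing in $s<t$, so $\ell_U$ is nondecreasing. Moreover, $N_U$ is locally Lipschitz and is touched from below by the maximizing branch. Therefore
\begin{equation}\label{eq:out}
N_U'(t)=Q(t-\ell_U(t))\quad\text{for a.e. }t\in I .
\end{equation}
We write $\ell_u$ for $\ell_U$ if $U=\int_0^\cdot u$, and $J(\ell)$ for the cost of the outflow $Q(t-\ell(t))$. To \emph{clip} a number to an interval means to replace it by the nearest point of that interval.

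\subsection{The demand}
In Sections \ref{sec:gap} and \ref{sec:short}, the filtration is generated by a Brownian motion $W$, and $D$ is a Jacobi process on $[\alpha,\beta]\subset(0,\infty)$:
\begin{equation}\label{eq:jacobi}
dD_t=\kappa(\theta(t)-D_t)\,dt+\sqrt{v(D_t)}\,dW_t,\qquad v(d)=\sigma^2(d-\alpha)(\beta-d).
\end{equation}
Here $\kappa,\sigma>0$, the function $\theta$ is continuous with values in $(\alpha,\beta)$, $D_0\in(\alpha,\beta)$ and $q_0\in[\alpha,\beta]$. For $s\le t$, the forecast is $m(s,t)=\E[D_t\mid\F_s]=m(s,t;D_s)$ with
\[
m(s,t;d)=e^{-\kappa(t-s)}d+\kappa\int_s^te^{-\kappa(t-r)}\theta(r)\,dr .
\]
Thus $\partial_tm$ is bounded and $d_sm(s,t)=e^{-\kappa(t-s)}\sqrt{v(D_s)}\,dW_s$. We use two standard facts.
\begin{itemize}
\item[(D1)] For a.e.\ $s$, we have $\alpha<D_s<\beta$ almost surely.
\item[(D2)] On $\{\alpha<D_s<\beta\}$, we have $P(D_{s+h}>d\mid\F_s)>0$ for all $h>0$ and $d<\beta$.
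\end{itemize}
The second follows from the support theorem, because $v>0$ on $(\alpha,\beta)$. For the first, note that $1/v$ is not integrable at either endpoint $e\in\{\alpha,\beta\}$. By the occupation formula, the local time of $D$ tends to zero there. Its jump at $e$, which equals $2\int\one_{\{D_s=e\}}\kappa(\theta(s)-e)\,ds$ by \cite[Theorem VI.1.7]{RY}, must therefore vanish.

\section{Line dynamics and reachable outflows}\label{sec:reach}
A random time $\ell\ge0$ is \emph{honest} if, for each $s>0$, it coincides on $\{\ell<s\}$ with an $\F_s$-measurable variable. Stopping times are honest, and so is the maximum of two honest times. An almost sure limit of honest times is honest, as one sees by taking the upper limit of the $\F_s$-measurable variables. We write $\essinf[Z\mid\F_s]$ for the largest $\F_s$-measurable variable that is almost surely at most $Z$, see \cite{BCJ,Larsson}.

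\begin{theorem}\label{thm:reach}
Assume \eqref{F} and $T_0\ge\tau(q_0)$. For $y\in L^2(\Omega\times I)$, the following are equivalent.
\begin{itemize}
\item[(a)] $y$ is an $L^2$-limit of outflows of admissible controls.
\item[(b)] There is a nondecreasing family $(\ell(t))_{t\in I}$ of nonnegative honest times such that $y>0$ and $\ell(t)=t-\tau(y(t))$ almost everywhere.
\item[(c)] $y$ is the outflow of a generalized control.
\end{itemize}
In this case, put $N(t)=-K(T_0)+\int_{T_0}^ty$. Then $y$ is the outflow of
\begin{equation}\label{eq:control}
U^*(s)=\inf_{r\in\mathbb{Q}\cap(s,T)}\essinf\big[U^+(r)\mid\F_r\big],\qquad U^+(r)=\inf_{t\in I}\{N(t)+K(t-r)\}.
\end{equation}
\end{theorem}

Monotonicity of $\ell$ is Oleinik's condition, and $U^+$ is the backward solution of the deterministic theory. Formula \eqref{eq:control} thus restores a backward calculation in the presence of shocks.

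To illustrate (b), let $s_1<s_2<s_3<T_0$, and suppose that nothing is known before time $s_3$. News arriving at $s_3$ can be used to choose between $\ell\equiv s_1$ and $\ell\equiv s_3$, although the result is not a stopping time. It cannot be used to choose between $\ell\equiv s_1$ and $\ell\equiv s_2$.

\subsection{Batch controls}
We first show how to release batches whose fronts arrive at prescribed times.

\begin{lemma}\label{lem:batch}
Let $s_k=kh$, $a_0=0$ and $a_k>s_k$ for $k\ge1$. Set $U_0=0$, $N_0=-K$ and
\[
U_k=N_{k-1}(a_k)+K(a_k-s_k),\qquad N_k(t)=\max\{N_{k-1}(t),\,U_k-K(t-s_k)\},\quad t>0 .
\]
Then $N_k=N_{k-1}$ on $(0,a_k]$, and $N_k'(t)=Q(t-\ell_k(t))$ a.e., where $\ell_k(t)=\max\{s_j:j\le k,\ a_j\le t\}$. Moreover,
\begin{equation}\label{eq:incr}
U_k-U_{k-1}=\int_{s_{k-1}}^{s_k}Q(a_k-s)\,ds+\one_{\{a_k<a_{k-1}\}}\int_{a_k}^{a_{k-1}}\big(Q(t-s_{k-1})-Q(t-\ell_{k-1}(t))\big)\,dt>0 .
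\end{equation}
If each $a_k$ is $\F_{s_k}$-measurable, then the step function $U=U_k$ on $[s_k,s_{k+1})$ is a generalized control, and $N_U=\max_kN_k$ on $I$.
\end{lemma}

\begin{proof}
We use induction. On $(s_k,\infty)$, the function $U_k-K(t-s_k)-N_{k-1}(t)$ has derivative $Q(t-s_k)-Q(t-\ell_{k-1}(t))>0$, and it vanishes at $a_k$. Hence the new branch is active exactly for $t\ge a_k$. Next,
\[
U_k-U_{k-1}=\big[K(a_k-s_k)-K(a_k-s_{k-1})\big]+\big[N_{k-1}(t)-U_{k-1}+K(t-s_{k-1})\big]_{t=a_k}.
\]
The second bracket vanishes for $t\ge a_{k-1}$. Integrating its derivative gives \eqref{eq:incr}. Finally, $K(t-s)$ increases in $s$, so for a step function the maximum in \eqref{eq:LH} is attained at a grid point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
(c)$\Rightarrow$(b). On $\{\ell_U(t)<s\}$, the time $\ell_U(t)$ is the last maximizer in \eqref{eq:LH} over $[0,s]$, which is $\F_s$-measurable. Now use \eqref{eq:out}.

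(a)$\Rightarrow$(b). Along a subsequence, $y^{u_m}\to y$ almost everywhere. Since $y^{u_m}\ge Q(T)$, we get $y>0$ and $\ell_{u_m}(t)\to t-\tau(y(t))$ a.e. By Fubini's theorem, the convergence is almost sure on a countable dense set of $t$. The limits are honest and ordered. Their right limits form the required family.

(b)$\Rightarrow$(a). Let $s_k=kh$, $t_j=T_0+jh\in I$ and $\ell^j=h(\lfloor\ell(t_j)/h\rfloor+1)$. Following the classical description of an honest time as the end of an optional set \cite{Jeulin}, define
\[
A_{k,j}=\{P(\ell^j\ge s_k\mid\F_{s_k})=1\}\in\F_{s_k}.
\]
We claim that almost surely
\begin{equation}\label{eq:last}
\ell^j=\max\{s_k:A_{k,j}\text{ occurs}\}.
\end{equation}
On $A_{k,j}$ we have $\ell^j\ge s_k$. Conversely, on $\{\ell^j\le s_k\}=\{\ell(t_j)<s_k\}$, the time $\ell^j$ equals an $\F_{s_k}$-measurable variable $Z$. Hence $\{\ell^j=s_k\}\subset\{Z=s_k\}\subset\{\ell^j\ge s_k\}$. The middle event lies in $\F_{s_k}$ and is therefore contained in $A_{k,j}$. This proves \eqref{eq:last}.

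Since $\ell$ is nondecreasing, the events $A_{k,j}$ increase with $j$. This is what allows a single control to serve all arrival times. Fix $0<\delta<T_0$ and apply Lemma \ref{lem:batch} to
\[
a_k=(s_k+\delta)\vee\min\big(\{T\}\cup\{t_j:A_{k,j}\text{ occurs}\}\big),\qquad k\ge1 .
\]
The resulting outflow satisfies $0<y^{h,\delta}\le Q(\delta)$. By \eqref{eq:last}, it equals $Q(t-\ell^j)$ whenever $t_j\le t<t_j+h$ and $\ell^j\le t-\delta$. Thus $y^{h,\delta}\to y$ a.e.\ on $\{y<Q(\delta)\}$ as $h\to0$, and
\[
\limsup_{h\to0}\|y^{h,\delta}-y\|_{L^2}^2\le\E\int_Iy^2\one_{\{y\ge Q(\delta)\}}\,dt\longrightarrow0\qquad(\delta\to0).
\]

It remains to approximate such a step control $U$, which is bounded by a constant, by admissible ones. Put $U^\nu(s)=\nu s+\nu^{-1}\int_{(s-\nu)^+}^sU$. Its derivative is admissible. We have $U^\nu\le U+\nu T$ and $U^\nu(s_k+\nu)\ge U_k$. Since $U$ is upper semicontinuous, every limit point of $\ell_{U^\nu}(t)$ as $\nu\to0$ is a maximizer for $U$. That maximizer is unique for all but finitely many $t$. The outflows are uniformly bounded, because $K(t-\ell_{U^\nu}(t))\le K(t)+\sup U^\nu$. Dominated convergence gives (a).

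(b)$\Rightarrow$(c). Among the step controls just built, choose $U^m$ whose outflows converge to $y$ in $L^2(I)$ almost surely. Since $a_k\ge T_0$ for $k\ge1$, we have $N_{U^m}(T_0)=-K(T_0)$. Hence $N_{U^m}\to N$ uniformly. Put
\[
U(s)=\inf_{s<r<T}\ \limsup_{m\to\infty}U^m(r).
\]
From $U^m(r)\le N_{U^m}(t)+K(t-r)$ we get $U\le U^+<\infty$. So $U$ is a generalized control with $N_U\le N$. If $s$ is a limit point of $\ell_{U^m}(t)$, then the monotonicity of $U^m$ gives $U(s)\ge N(t)+K(t-s)$. Therefore $N_U=N$.

Finally, $U^+$ is nondecreasing and upper semicontinuous, hence right-continuous. Since $U$ is adapted, we obtain $U\le U^*\le U^+$. The process $U^*$ is a generalized control, and $N=N_U\le N_{U^*}\le N_{U^+}\le N$.
\end{proof}

\subsection{Shock-free controls}
We call an admissible control \emph{shock-free} if $s\mapsto\min\{s+\tau(u(s)),T\}$ is almost surely nondecreasing on $(-\infty,T)$. This says that the characteristics arrive in their order of departure. It holds whenever the densities are continuous up to time $T$, since two crossing characteristics carry different values. Let $V^{\sfree}$ be the infimum in \eqref{eq:cost} over shock-free controls.

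\begin{lemma}\label{lem:sf}
If $u$ is shock-free, then every $\ell_u(t)$ is a stopping time. Conversely, let $\ell$ be a nondecreasing family of stopping times such that $q_0$ and all values of $y=Q(t-\ell(t))$ lie in $[q_1,q_2]\subset(0,\infty)$. Then $y$ is the outflow of a shock-free control with values in $[q_1,q_2]$.
\end{lemma}

\begin{proof}
The $s$-derivative of $U(s)-K(t-s)$ has the sign of $t-s-\tau(u(s))$. For a shock-free control, this gives
\begin{equation}\label{eq:first}
\ell_u(t)=\inf\{s\ge0:s+\tau(u(s))>t\},
\end{equation}
which is a stopping time. For the converse, take $\ell$ right-continuous. Let $a(s)$ be $\inf(\{T\}\cup\{t\in I:\ell(t)>s\})$, clipped to $[s+\tau(q_2),s+\tau(q_1)]$. This process is adapted and nondecreasing, and $a(0)\ge\tau(q_0)$. We have $a(s)\le t$ for $s<\ell(t)$ and $a(s)>t$ for $s>\ell(t)$. By \eqref{eq:first}, the control $u(s)=Q(a(s)-s)$ has the required properties.
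\end{proof}

\section{Control strategies with and without shocks}\label{sec:gap}
By Theorem \ref{thm:reach}, $V$ is the infimum of $J(\ell)$ over nondecreasing families of honest times. Excluding shocks leaves the families of stopping times, that is, a problem of monotone follower type \cite{KS}. We now show that the two values differ.

\begin{theorem}\label{thm:gap}
Assume \eqref{F} and let $D$ be the Jacobi demand \eqref{eq:jacobi}. If $q_0\in[\alpha,\beta]$, $T_0\ge\tau(q_0)$ and $T-T_0>\tau(\alpha)-\tau(\beta)$, then $V<V^{\sfree}$.
\end{theorem}

\begin{proof}
\emph{Step 1: an optimal family of stopping times.} Let $\mathcal S$ be the set of nondecreasing families of stopping times with $t-\tau(\alpha)\le\ell(t)\le t-\tau(\beta)$. Clipping $\ell(t)$ to this interval clips the outflow to $[\alpha,\beta]$ and does not raise the cost. By Lemma \ref{lem:sf}, $\inf_{\mathcal S}J\le V^{\sfree}$. Whenever $0\le\ell(t)\le t-\tau(\beta)$, we have
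\begin{equation}\label{eq:linear}
J(\ell)=J_0+\E\int_I\int_0^{t-\tau(\beta)}\one_{\{s<\ell(t)\}}\,2|Q'(t-s)|\,\big(Q(t-s)-D_t\big)\,ds\,dt ,
\end{equation}
where $J_0$ is the cost of $\ell\equiv0$. We use the randomization argument of \cite{BC}. By Mazur's lemma, suitable convex combinations of the indicators of a minimizing sequence in $\mathcal S$ converge a.e. Let $\chi(t,s)$ be their upper limit. It is $\F_s$-measurable, nondecreasing in $t$ and nonincreasing in $s$. For $0<p<1$, the family $\ell^p(t)=\inf\{s\ge0:\chi(t,s)\le p\}$ belongs to $\mathcal S$, and $\chi=\int_0^1\one_{\{s<\ell^p(t)\}}dp$ a.e. By \eqref{eq:linear}, $\int_0^1J(\ell^p)\,dp=\inf_{\mathcal S}J$. So a minimizer $\ell\in\mathcal S$ exists. Let $y$ be its outflow.

Suppose that $V=V^{\sfree}$. By Theorem \ref{thm:reach}, $\ell$ is then optimal among all nondecreasing honest families.

\emph{Step 2: revoking the latest decisions.} Fix $s>0$, $b\in I$ with $b>s$, and $A\in\F_s$. The time $s\one_A$ is honest, so $\ell(t)\vee s\one_A\one_{\{t\ge b\}}$ is a nondecreasing honest family. Its cost is $J(\ell)+\E[\one_A\Psi(s,b,D_s)]$, where
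\[
\Psi(s,b,d)=\int_b^T\big(Q(t-s)-y(t)\big)^+\big(Q(t-s)+y(t)-2m(s,t;d)\big)\,dt .
\]
Here we used that the first factor is positive exactly if $\ell(t)<s$. The integrand thus depends on $\ell$ only through $\ell(t)\wedge s$ and is $\F_s$-measurable. Optimality gives $\Psi(s,b,D_s)\ge0$ almost surely.

The function $\Psi$ is nonincreasing in $d$ and locally Lipschitz in $s<b$, with a deterministic constant. The inequality at time $s+h$ therefore yields $\Psi(s,b,D_{s+h})\ge-Ch$. Put $d^+=(D_s+\beta)/2$. By (D2), the $\F_s$-measurable variable $\Psi(s,b,d^+)$ is at least $-Ch$ on $\{\alpha<D_s<\beta\}$. Let $h\to0$ and use (D1). For a.e.\ $(s,\omega)$ we obtain
\begin{equation}\label{eq:psi}
\Psi(s,b,d^+)\ge0\quad\text{for all rational }b\in I\text{ with }b>s .
\end{equation}

Let $a(s)=\sup(\{T_0\}\cup\{t\in I:\ell(t)<s\})$, and suppose that $T_0<a(s)<T$. Then $a(s)\ge s+\tau(\beta)$. The first factor in $\Psi$ vanishes for $t>a(s)$. For $t<a(s)$ it is positive, and the second factor is at most $2(Q(t-s)-m(s,t;d^+))$. Letting $b\uparrow a(s)$ in \eqref{eq:psi} shows that
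\begin{equation}\label{eq:over}
Q(a(s)-s)\ge m(s,a(s);d^+)>m(s,a(s))\quad\text{a.e.\ on }\{T_0<a(s)<T\}.
\end{equation}

\emph{Step 3: lowering the supply.} Conditioning on $\F_s$ in \eqref{eq:linear} gives
\[
J(\ell)=J_0+\E\int_0^T\int_{a(s)}^T2|Q'(t-s)|\big(Q(t-s)-m(s,t)\big)\,dt\,ds .
\]
For small $\delta>0$, the map $\psi(t)=t+\delta(t-T_0)(T-t)$ is an increasing bijection of $[T_0,T]$. The family $\ell\circ\psi^{-1}\le\ell$ consists of stopping times, and its cost is obtained by replacing $a$ with $\psi(a)$. The derivative of this cost at $\delta=0$ is
\[
-2\,\E\int_0^T\one_{\{T_0<a<T\}}(a-T_0)(T-a)\,|Q'(a-s)|\,\big(Q(a-s)-m(s,a)\big)\,ds .
\]
By optimality and \eqref{eq:over}, we must have $a(s)\in\{T_0,T\}$ a.e. Then $\ell$ is constant on $(T_0,T)$, so $T-\tau(\alpha)\le T_0-\tau(\beta)$. This contradicts the assumption on the window.
\end{proof}

\section{The base error for short lines}\label{sec:short}
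Now let all arcs have length $\eps$, with $0<T_0<T$ fixed. The travel time becomes $\eps\tau$, and $Q$ is replaced by $Q_\eps(r)=Q(r/\eps)$. Fix $0<q_-<\alpha$ and $\beta<q_+<\infty$. Let $V_\eps$ and $V_\eps^{\sfree}$ be the optimal values for controls with values in $[q_-,q_+]$. With $\A=\kappa(\theta(t)-d)\partial_d+\frac12v\,\partial_d^2$, define
\begin{gather*}
A_1=\E\int_I(v\tau)(D_t)\,dt,\qquad A_3=\E\int_I(v\tau')^2(D_t)\,dt>0,\\
A_2=-\E\int_I\Big[\tau^2\big(\kappa v+\tfrac12\A v\big)+\tfrac12\tau\,(v^2\tau')'\Big](t,D_t)\,dt .
\end{gather*}

\begin{theorem}\label{thm:exp}
Let $D$ be the Jacobi demand \eqref{eq:jacobi} and $q_0\in[\alpha,\beta]$. Suppose that each $f_i$ is $C^3$ with $f_i'>0$ on an interval that it maps onto $[q_-,q_+]$, and that on these intervals either all $f_i''>0$ or all $f_i''<0$. Then, as $\eps\to0$,
\begin{align*}
V_\eps&=\eps A_1+\eps^2\big(A_2-\gamma A_3\big)+o(\eps^2),\\
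V_\eps^{\sfree}&=\eps A_1+\eps^2\big(A_2-\tfrac14A_3\big)+o(\eps^2).
\end{align*}
The constant $\gamma$, defined in \eqref{eq:gamma}, is independent of all data and satisfies $5/4\le\gamma<\infty$. Under \eqref{F}, the same expansions hold without the bounds $q_\pm$.
\end{theorem}

Excluding shocks thus costs at least $\eps^2A_3+o(\eps^2)$.

It suffices to prove the theorem under \eqref{F}. The reflection $q\mapsto q_-+q_+-q$, together with a reflection of the densities, turns concave fluxes into convex ones. It preserves the class of Jacobi demands, shock-freeness and $A_1,A_2,A_3$. By the maximum principle, only the values of $(f_i^{-1})'$ on $[q_-,q_+]$ matter. These can be extended so that \eqref{F} holds after a shift of the density.

\subsection{A Brownian model problem}
We need to keep track of all decisions, including those that are later revoked. A \emph{plan} is a family of compact random sets $R(t)\subset[0,\infty)$, containing $0$ and increasing in $t$, such that
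\[
\ell_s(t)=\max(R(t)\cap[0,s])
\]
is $\F_s$-measurable. This process is right-continuous in $s$. The \emph{end} of the plan is $\ell(t)=\max R(t)$. A \emph{stopping plan} has the form $R(t)=[0,\ell(t)]$ with stopping times $\ell(t)$.

For an admissible control, the times $s$ at which $U(s)-K(t-s)$ equals its running maximum form a plan with end $\ell_u$. If $S(t)$ is a nondecreasing family of finite stopping times, then $R\cup[0,S]$ and $R\cap[0,S]$ are again plans. Both operations preserve stopping plans.

Let $B$ be a Brownian motion and $\lambda\ge0$. Let $H_x$ be the first time at which $X_r=r-\sqrt\lambda B_r$ reaches $x\ge0$. It has mean $x$ and variance $\lambda x$. Such passage times also govern the uncontrolled Burgers equation with Brownian data \cite{Bertoin}. Put
\[
\Phi_L(\Sigma,H)=\int_0^L\Big[(H_L-H_x-L+x)^2-(H_L-\Sigma_x-L+x)^2\Big]dx .
\]
Let $\Gamma_\lambda(L)$ be the supremum of $\E\Phi_L(\Sigma,H)$ over the ends $\Sigma\le H_L$ of plans indexed by $x\in[0,L]$, in the filtration of $B$. We define
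\begin{equation}\label{eq:gamma}
\gamma=\sup_{L>0}\frac{\Gamma_1(L)}{L},
\end{equation}
and $\gamma^{\sfree}$ in the same way with stopping plans. Brownian scaling gives $\Gamma_\lambda(L)=\lambda^3\Gamma_1(L/\lambda)\le\gamma\lambda^2L$ for $\lambda>0$, and $\Gamma_0=0$.

Two plans can be concatenated by starting the second at time $H_L$ and level $L$, and adding $[0,H_L]$ to its sets. Their values then add up, because the later increments of $H_x-x$ are centred and independent of the past.

\begin{lemma}\label{lem:const}
We have $\gamma^{\sfree}=1/4$ and $\gamma\ge5/4$.
\end{lemma}

\begin{proof}
Let $\lambda=1$. The mean of the integrand in $\Phi_L$ is $e(x)=L-x-\E(H_L-\Sigma_x-L+x)^2$. If $\Sigma_x$ is a stopping time, then $H_L-\Sigma_x$ has conditional mean and variance $L-X_{\Sigma_x}$. Hence
\[
e(x)=\E\big[(X_{\Sigma_x}-x)-(X_{\Sigma_x}-x)^2\big]\le\tfrac14 .
\]
For $\Sigma_x=H_{(x+1/2)\wedge L}$, equality holds when $x\le L-\frac12$, and $e\ge0$ elsewhere. This gives $\gamma^{\sfree}=1/4$.

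Now take $R(x)=\{0\}\cup\{r\le H_L:X_r\le x-\frac12\}$. For $x<\frac12$ we have $e(x)=-x-x^2$. For $x\ge\frac12$, put $b=L-x+\frac12$ and split
\[
H_L-H_{x-1/2}=(\Sigma_x-H_{x-1/2})+(H_L-\Sigma_x).
\]
The first summand is distributed as the last zero $\Lambda_b$ of $X$ before $H_b$. The summands are independent, because the first excursion that reaches $b$ is independent of the preceding ones. So $H_L-\Sigma_x$ has mean $b-\E\Lambda_b$ and variance $b-\Var\Lambda_b$, and
\[
e(x)=\Var\Lambda_b-\tfrac12-\big(\E\Lambda_b-\tfrac12\big)^2 .
\]
As $b\to\infty$, $\Lambda_b$ increases to the last zero of $X$. This has density $e^{-r/2}/\sqrt{2\pi r}$, hence mean $1$ and variance $2$. So $e$ is bounded and tends to $5/4$ as $b\to\infty$. Let $L\to\infty$.
\end{proof}

\subsection{A reference strategy}
We compare every control with the one that delivers the forecast made at the time of departure. For small $\eps$ and $t\in[T_0,T]$, set
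\[
\rho(t)=\inf\{s\ge0:s+\eps\tau(m(s,t))=t\}\in[t-\eps\tau(\alpha),\,t-\eps\tau(\beta)].
\]
Then $Q_\eps(t-\rho(t))=m(\rho(t),t)$. These stopping times increase with $t$, because $\eps\tau(m(s,t))-t$ decreases in $t$. Below, $c$ and $C$ denote positive constants that do not depend on $\eps$, $t$ or the plan. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:ref}
We have $J(\rho)=\eps A_1+\eps^2A_2+o(\eps^2)$.
\end{lemma}

\begin{lemma}\label{lem:hit}
For $T_0\le t\le t+\eps^2x\le T$, put $H^\eps_x=\eps^{-2}(\rho(t+\eps^2x)-\rho(t))$.
\begin{itemize}
\item[(i)] $P(H_x^\eps>r)\le e^{-cr}$ for $r\ge8x$, and $P(H_x^\eps\le x/8)\le e^{-cx}$.
\item[(ii)] Define $H$ from $B_r=\eps^{-1}(W_{\rho(t)+\eps^2r}-W_{\rho(t)})$ and $\lambda=(v\tau'^2)(D_{\rho(t)})$. For all $\delta>0$ and $p<\infty$, we have $P(H_{(x-\delta)^+}\le H_x^\eps\le H_{x+\delta})\to1$ and $\|H_x^\eps-H_x\|_{L^p}\to0$ as $\eps\to0$, uniformly in $t$ and in bounded $x$.
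\end{itemize}
\end{lemma}

Consider a plan with end $\ell$ and outflow $y(t)=Q_\eps(t-\ell(t))$. Fix $t$, write $\rho=\rho(t)$, and put
\[
\xi=\frac{\ell(t)-\rho}{\eps^2},\qquad\eta=\frac{y(t)-m(\rho,t)}{\eps},\qquad M_r=\frac{m((\rho+\eps^2r)\wedge t,t)-m(\rho,t)}{\eps}.
\]
Then $M$ is a bounded continuous martingale for $(\F_{\rho+\eps^2r})_{r\ge0}$ with $d[M]_r\le C\,dr$. Expanding the square in the cost gives
\begin{equation}\label{eq:gain}
J(\ell)=J(\rho)-\eps^2\int_IG_t\,dt,\qquad G_t=\E[2\eta M_\infty-\eta^2].
\end{equation}
We call $\int_IG_t\,dt$ the \emph{gain}. A plan is \emph{moderate} if $y\in[\alpha/2,2\beta]$. In that case $c|\xi|\le|\eta|\le C|\xi|$.

The variance of $M_\infty$ is of order $1/\eps$, and $\eta$ may depend on the demand long after time $\rho$. The key estimate shows that honesty nevertheless prevents $\eta$ from being correlated with the distant future.

\begin{lemma}\label{lem:key}
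For every moderate plan and $k\ge0$,
\[
\big|\E[\eta(M_\infty-M_k)]\big|\le C(1+k)^{-1/6}(1+\E\xi^2)^{11/12}.
\]
In particular, $G_t\le C-c\,\E\xi^2$.
\end{lemma}

\begin{proof}
Let $m(\rho,t)+\eps\varphi(x)$ be the value of $Q_\eps(t-\rho-\eps^2x)$ clipped to $[\alpha/2,2\beta]$, where $Q_\eps=\infty$ on $(-\infty,0]$. The function $\varphi$ is $\F_\rho$-measurable and $C$-Lipschitz, and $\varphi(\xi)=\eta$. Define the adapted right-continuous process
\[
Z_r=\varphi\big(\xi_r\vee(-r)\big),\qquad\xi_r=\eps^{-2}\big(\ell_{\rho+\eps^2r}(t)-\rho\big),\qquad r\ge0 .
\]
The process $\xi_r$ is nondecreasing, is at most $r\wedge\xi$, and equals $\xi$ for $r\ge\xi^+$. So $\xi_r\vee(-r)$ starts at $0$, first decreases and then increases, stays in $[-|\xi|,|\xi|]$, and equals $\xi$ for $r\ge|\xi|$. Hence $Z$ has variation at most $C|\xi|$, and $Z_r=\eta$ for $r\ge|\xi|$. By the martingale property,
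\[
\E[\eta(M_\infty-M_k)]=\E\int_{(k,\infty)}(M_r-M_k)\,dZ_r .
\]
Let $\Theta=\sup_r|M_r|(1+r)^{-2/3}$. The Burkholder--Davis--Gundy inequality on dyadic intervals gives $\|\Theta\|_{L^{12}}\le C$. The modulus of the last expectation is at most
\[
C\,\E\big[\Theta(1+|\xi|)^{5/3}\one_{\{|\xi|>k\}}\big]\le C(1+k)^{-1/6}\,\E\big[\Theta(1+|\xi|)^{11/6}\big].
\]
H\"older's inequality proves the first claim. The second follows with $k=0$ and Young's inequality.
\end{proof}

\subsection{Reduction to blocks}
Divide $I$ into blocks $[t_j,t_{j+1})$ of length $L\eps^2$, the last one possibly shorter. A plan is \emph{confined} if
\[
[0,\rho(t_j)]\subset R(t)\subset[0,\rho(t_{j+1})]\qquad\text{for }t_j\le t<t_{j+1}.
\]
Its outflow lies within $O(L\eps)$ of $[\alpha,\beta]$, so it is moderate for small $\eps$.

\begin{lemma}\label{lem:conf}
For each $\delta>0$ there is an $L$ with the following property for small $\eps$. For every admissible control, some confined plan has a gain at least that of the control minus $\delta$. If the control is shock-free, this plan can be taken to be a stopping plan.
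\end{lemma}

\begin{proof}
Start from the plan $R$ of the control, or from $[0,\ell_u]$ in the shock-free case. Replace it by
\[
\big(R(t)\cup[0,t-\eps\tau(\alpha)]\big)\cap[0,t-\eps\tau(2\beta)].
\]
This raises outflows below $\alpha$ to $\alpha$, and moves outflows above $2\beta$ into $[\alpha,2\beta]$. Neither change increases $|D_t-y(t)|$. If the gain is now negative, the plan $[0,\rho]$ does what is required. Otherwise, writing $\langle\cdot\rangle=\int_I\E[\cdot]\,dt$, Lemma \ref{lem:key} gives $\langle\xi^2\rangle\le C$. In this proof, the constants are independent of $L$.

Put $L_1=L^{1/16}$. For $t$ in block $j$, let
\[
S^-=\rho\big((t-L_1\eps^2)\vee t_j\big),\qquad S^+=\rho(t_{j+1}),\qquad\zeta^\pm=\eps^{-2}|S^\pm-\rho(t)| .
\]
The plan $\hat R=(R\cup[0,S^-])\cap[0,S^+]$ is confined. Its variable $\hat\eta$ equals $\eta$ outside the events $E^-=\{\xi<-\zeta^-\}$ and $E^+=\{\xi>\zeta^+\}$. On $E^-$ we have $\eta\le\hat\eta\le0$, and on $E^+$ we have $-C\zeta^-\le\hat\eta\le\eta$.

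If $t-t_j\ge L_1\eps^2$, then Lemma \ref{lem:hit}(i) and Chebyshev's inequality give $P(E^-)\le e^{-cL_1}+64L_1^{-2}\E\xi^2$. If $t_{j+1}-t\ge\sqrt L\eps^2$, they give $P(E^+)\le e^{-c\sqrt L}+64L^{-1}\E\xi^2$. Bounding the probabilities by $1$ for the remaining $t$, we obtain
\[
\langle\one_{E^-}\rangle\le CL^{-1/8},\qquad\langle\one_{E^+}\rangle\le CL^{-1/2}.
\]
Since $\|\zeta^-\|_{L^4}\le CL_1$, it follows that
\[
\langle\hat\eta^2\rangle\le\langle\eta^2\rangle+CL_1^2L^{-1/4}=\langle\eta^2\rangle+CL^{-1/8}.
\]
Now apply Lemma \ref{lem:key} to both plans, and use H\"older's inequality with $\|M_k\|_{L^4}\le Ck^{1/2}$:
\[
|\langle(\eta-\hat\eta)M_\infty\rangle|\le Ck^{-1/6}+\langle|\eta-\hat\eta|\,|M_k|\,\one_{E^-\cup E^+}\rangle\le Ck^{-1/6}+Ck^{1/2}L^{-1/32}.
\]
Choose first $k$ and then $L$ large.
\end{proof}

Conversely, confined plans can be carried out with bounded inflows. The proof is in the Appendix.

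\begin{lemma}\label{lem:real}
Fix $L$. For every confined plan with outflow $y$, there is an admissible control with values in $[q_-,q_+]$ such that $\|y^u-y\|_{L^2(\Omega\times I)}=O(\eps^{5/3})$, uniformly in the plan.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{Step 1: the gain of one block.} Fix $L$, a confined plan and a full block $j$. Let $S=\rho(t_j)$ and $p=|\tau'(D_S)|$. Take $H^\eps,H,B,\lambda$ from Lemma \ref{lem:hit} at $t_j$. For $t=t_j+\eps^2x$, put $\Sigma_x=\eps^{-2}(\ell(t)-S)\in[0,H_L^\eps]$.

The variable $\eta$ is $\F_{\rho(t_{j+1})}$-measurable, and $\rho(t_{j+1})\le t$ for small $\eps$. So in $G_t$ we may replace $M_\infty$ by $M'=\eps^{-1}(m(\rho(t_{j+1}),t)-m(\rho(t),t))$. We have $m(\rho(t_{j+1}),t)=Q_\eps(t_{j+1}-\rho(t_{j+1}))+O(\eps^2)$. As long as the left side lies in $[\alpha/2,2\beta]$, Taylor's formula gives
\[
Q_\eps(t_j+\eps^2x-S-\eps^2r)=m(S,t_j)+\eps p^{-1}(r-x)+O\big(\eps^2(1+r)^2\big).
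\]
Up to errors $O(\eps(1+H_L^\eps)^2)$, we thus have $p\eta=\Sigma_x-H_x^\eps$ and $pM'=H_L^\eps-H_x^\eps-L+x$. By Lemma \ref{lem:hit}(i),
\begin{equation}\label{eq:block}
\int_0^LG_{t_j+\eps^2x}\,dx=\E\big[p^{-2}\Phi_L(\Sigma,H^\eps)\big]+O(\eps).
\end{equation}
Since $p^{-2}\lambda^2=(v\tau')^2(D_S)$, summing over the full blocks gives
\begin{equation}\label{eq:riemann}
\sum_jL\eps^2\,\E[p^{-2}\lambda^2]\longrightarrow A_3 .
\end{equation}

We also need a continuity property. Let $L'=L\pm\delta$. Suppose that $0\le\Sigma'\le H_{L'}$ on $[0,L']$, and that $\Sigma'=\Sigma$ on $[0,L\wedge L')$ with probability tending to one. Then
\begin{equation}\label{eq:cont}
\lim_{\delta\to0}\,\limsup_{\eps\to0}\ \E\big|\Phi_L(\Sigma,H^\eps)-\Phi_{L'}(\Sigma',H)\big|=0 .
\end{equation}
Indeed, the integrands are quadratic in variables with uniformly bounded moments. We have $H^\eps_x-H_x\to0$ by Lemma \ref{lem:hit}(ii), and $\E(H_{L'}-H_L)^2\le C\delta$. In both applications below, the convergence is uniform in the block and in the plan.

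\emph{Step 2: a lower bound for the optimal gain.} Let $0<\gamma'<\gamma$. Choose $L_0$ and a plan for $\lambda=1$ with $\E\Phi_{L_0}\ge\gamma'L_0$. In each full block, concatenate $\lfloor(L-\delta)/(\lambda L_0)\rfloor$ rescaled copies of this plan, driven by $B$. Continue with $R(x)=[0,H_x]$ up to level $L-\delta$. If $\lambda=0$, use only this last rule. The end $\Sigma'$ satisfies
\[
\E[\Phi_{L-\delta}(\Sigma',H)\mid\F_S]\ge\gamma'\lambda^2(L-\delta-\lambda L_0).
\]
Intersect these sets with $[0,H_L^\eps]$, and use $[0,H_L^\eps]$ for $x>L-\delta$. Return to the original time scale and add $[0,S]$. On a last, shorter block, use $[0,\rho(t)]$.

The result is a confined plan, and $\Sigma=\Sigma'$ on $[0,L-\delta)$ whenever $H_{L-\delta}\le H_L^\eps$. By Lemma \ref{lem:hit}(ii) and \eqref{eq:block}--\eqref{eq:cont}, its gain is at least $\gamma'A_3-o(1)$ as $\eps\to0$, then $\delta\to0$, then $L\to\infty$. Gains are bounded by Lemma \ref{lem:key}, so $\gamma<\infty$.

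This plan has cost $O(\eps)$. Passing to the control of Lemma \ref{lem:real} therefore changes the cost by $O(\eps^{1/2}\eps^{5/3})=o(\eps^2)$. Hence
\[
V_\eps\le J(\rho)-\eps^2\gamma A_3+o(\eps^2).
\]

\emph{Step 3: an upper bound for the optimal gain.} Take any confined plan. In a full block, shift and rescale its part after time $S$. Intersect the sets with $[0,H_{L+\delta}]$, and use $[0,H_{L+\delta}]$ for $L\le x\le L+\delta$. The end $\Sigma'$ equals $\Sigma$ on $[0,L)$ whenever $H_L^\eps\le H_{L+\delta}$.

The rescaled filtration is generated by $\F_S$ and the independent Brownian motion $B$. Conditionally on $\F_S$, the new plan is thus admissible for $\Gamma_\lambda(L+\delta)$, and
\[
\E[\Phi_{L+\delta}(\Sigma',H)\mid\F_S]\le\gamma\lambda^2(L+\delta).
\]
A last, shorter block adds at most $CL\eps^2$ to the gain, by Lemma \ref{lem:key}. By \eqref{eq:block}--\eqref{eq:cont}, every confined plan has gain at most $\gamma A_3+o(1)$. By Lemma \ref{lem:conf}, the same holds for all admissible controls, whether or not they respect $q_\pm$. With Lemmas \ref{lem:const} and \ref{lem:ref}, this proves the first expansion.

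\emph{Step 4: shock-free controls.} All operations on plans in Steps 2 and 3 preserve stopping plans. A confined stopping plan is realized exactly by Lemma \ref{lem:sf} with $[q_1,q_2]=[q_-,q_+]$. So the same argument gives the second expansion, with $\gamma^{\sfree}=1/4$ in place of $\gamma$.
\end{proof}

\section{Conclusion}
On a nonlinear line, a shock allows the operator to withdraw a decision that is already in transit. For fluxes satisfying \eqref{F} and unlimited inflow capacity, honest times describe this freedom exactly, and \eqref{eq:control} gives a control for every reachable outflow. For Jacobi demands, it strictly reduces the tracking error under the assumptions of Theorem \ref{thm:gap}. On short lines, the second-order gain over the reference strategy is at least five times the best shock-free gain.

We have not determined the exact value of $\gamma$, nor whether the infimum $V$ is attained by a generalized control. The reachable set under a fixed inflow bound and the case of branching networks are also not covered here.

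\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
Put $w=t-\rho=O(\eps)$, which is $\F_\rho$-measurable, and $\mu(t,d)=\kappa(\theta(t)-d)$. Functions without argument are evaluated at $(\rho,D_\rho)$. By It\^o's isometry and Dynkin's formula,
\[
\E(D_t-m(\rho,t))^2=\E\int_\rho^te^{-2\kappa(t-s)}v(D_s)\,ds=\E\big[vw+\tfrac12w^2(\A v-2\kappa v)\big]+o(\eps^2).
\]
From $w=\eps\tau(m(\rho,t))$ and $m(\rho,t)=D_\rho+\mu w+o(\eps)$ we get $w=\eps\tau+\eps^2\mu\tau\tau'+o(\eps^2)$. Dynkin's formula also gives
\[
\E[v\tau]=\E[(v\tau)(D_t)]-\eps\,\E[\tau\A(v\tau)]+o(\eps),\qquad\A(v\tau)=\tau\A v+v\mu\tau'+\tfrac12(v^2\tau')' .
\]
The terms with $v\mu\tau\tau'$ cancel, and the coefficient of $\eps^2$ is $-\E[\tau^2(\kappa v+\frac12\A v)+\frac12\tau(v^2\tau')']$. By continuity, it may be evaluated at $(t,D_t)$. All errors are uniform in $t$, so we can integrate over $I$.
\end{proof}

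\begin{proof}[Proof of Lemma \ref{lem:hit}]
Let $t'=t+\eps^2x$ and $s=\rho(t)+\eps^2r$. Then $H_x^\eps$ is the first zero of $Y_r=\eps^{-2}(s+\eps\tau(m(s,t'))-t')$. Up to this time, It\^o's formula gives
\[
Y_r=-(1+O(\eps))x+(1+O(\eps))r+\tilde M_r,\qquad d\tilde M_r=\tau'(m(s,t'))e^{-\kappa(t'-s)}\sqrt{v(D_s)}\,dB_r .
\]
We stop $\tilde M$ at $H_x^\eps$. Its bracket is at most $Cr$. For small $\eps$, the event $H_x^\eps>r\ge8x$ forces $\tilde M_r\le-r/4$. The event $H_x^\eps\le x/8$ forces $\sup_{r\le x/8}\tilde M_r\ge x/4$. The exponential martingale inequality gives (i).

For bounded $r$ and $x$, we have $m(s,t')-D_s=O(\eps)$ and $\E(D_s-D_{\rho(t)})^2=O(\eps^2)$. Since $\tau'<0$, the integrand of $\tilde M$ differs from $-\sqrt\lambda$ by $o(1)$ in $L^2$ before time $H^\eps_x$. By Doob's inequality and (i),
\[
\sup_{r\le H_x^\eps}|Y_r-(X_r-x)|\longrightarrow0\quad\text{in probability},
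\]
uniformly in $t$ and in bounded $x$. If the supremum is less than $\delta$, then $H_{(x-\delta)^+}\le H_x^\eps\le H_{x+\delta}$. Since $\E[H_{x+\delta}-H_{(x-\delta)^+}]\le2\delta$, we get $H_x^\eps-H_x\to0$ in probability. All moments are uniformly bounded, by (i) and the boundedness of $\lambda$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Here the constants may depend on $L$. Choose $q_-<\alpha'<\alpha$ and $\beta<\beta'<q_+$. Put $h=\eps^{8/3}$ and $s_k=kh$. For $k\ge1$, let
\[
b_k=\inf\big(\{T\}\cup\{t\in I:R(t)\cap(s_{k-2},s_{k-1}]\ne\emptyset\}\big),
\]
and let $a_k$ be $b_k$ clipped to $[s_k+\eps\tau(\beta'),s_k+\eps\tau(\alpha')]$. Both are $\F_{s_{k-1}}$-measurable. We apply Lemma \ref{lem:batch} to the short line with these $a_k$.

For a.e.\ $t\in I$, the time $\max\{s_k:b_k\le t\}$ lies in $[\ell(t)+h,\ell(t)+2h)$. For small $\eps$, it therefore lies in $[t-\eps\tau(\alpha'),t-\eps\tau(\beta')]$, and it does not change when $b_k$ is replaced by $a_k$. So the outflow $y^h=(N^h)'$ of the step control satisfies $|y^h-y|\le Ch/\eps$.

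Next we estimate the increments \eqref{eq:incr}. The first term lies between $(\alpha'-o(1))h$ and $\beta'h$. Suppose that $a_k<a_{k-1}$. Since the clipping bounds increase with $k$, we have $b_k\le a_k<a_{k-1}\le b_{k-1}$. By confinement, there is then a block $j$ with $\rho(t_j)\le s_{k-2}<\rho(t_{j+1})$ and $t_j\le b_k<b_{k-1}\le t_{j+1}$. The last grid point $s_i\le\rho(t_j)$ has $a_i\le t_j$, so $\ell_{k-1}(t)\ge\rho(t_j)-h$ for $t\ge t_j$. Hence the second term in \eqref{eq:incr} is at most
\[
L\eps^2\cdot C\eps^{-1}\big(\rho(t_{j+1})-\rho(t_j)+2h\big).
\]
Let $\Omega_0$ be the event that $\rho(t_{j+1})-\rho(t_j)\le\eps^{11/6}$ for all $j$. By Lemma \ref{lem:hit}(i), its complement has probability at most $C\eps^{-2}\exp(-c\eps^{-1/6})$. On $\Omega_0$, the second term is $O(\eps^{17/6})=o(h)$.

On $(s_{k-1},s_k]$, define $u$ as $(U_k-U_{k-1})/h$ clipped to $[q_-,q_+]$. This control is admissible, because $U_k$ is $\F_{s_{k-1}}$-measurable. On $\Omega_0$ no clipping occurs, and $U=\int_0^\cdot u$ interpolates the values $U_k$ linearly.

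A maximizer $s$ in \eqref{eq:LH} satisfies $\eps\tau(q_+)\le t-s\le\eps\tau(q_-)$. It is either a grid point, or a critical point inside a cell on which the second derivative is $O(1/\eps)$. Hence $0\le N_U-N^h\le Ch^2/\eps$ on $\Omega_0$. By \eqref{eq:out}, both $y^u$ and $y^h$ are bounded and have variation at most $C/\eps$. Integration by parts gives, on $\Omega_0$,
\[
\int_I(y^u-y^h)^2\,dt\le\frac C\eps\,\|N_U-N^h\|_\infty\le\frac{Ch^2}{\eps^2}.
\]
The complement of $\Omega_0$ is negligible, since all outflows are bounded. As $h/\eps=\eps^{5/3}$, the claim follows.
\end{proof}

\end{document}
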